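\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\LQ}{\mathcal{L}^{QU}}
\newcommand{\LC}{\mathcal{L}^{CQU}}
\newcommand{\AXup}{\mathbf{AX}^{up}}
\newcommand{\AXt}{\mathbf{AX}^{up}_{3}}
\newcommand{\AXc}{\mathbf{AX}^{cup}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\up}{\upsilon}
\newcommand{\ov}{\overline}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\coin}{\mathrm{coin}}
\newcommand{\ax}[1]{\textbf{#1}}
\renewcommand{\phi}{\varphi}

\title{A Logic for Reasoning about Conditional Upper Probabilities}
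\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pucella axiomatized linear inequalities between upper probabilities, using an infinite family of covering axioms. They left open the axiomatization and the complexity of the same logic with conditional upper probabilities. We settle both questions, where a set of measures is conditioned by conditioning each member that gives the evidence positive probability. Our axiomatization is sound and complete, stays within the linear language, and adds to propositional and linear reasoning finitely many schemes and one rule with a fresh proposition. For integer coefficients, satisfiability is complete for the existential theory of the reals, even if only one proposition is ever conditioned on. It is NP-complete if all but a fixed number of conditional terms are compared only with constants.

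In the unconditional language, three covering schemes and one such rule can replace the infinite family. With tautologies and valid linear reasoning taken for granted, as in the original system, every valid clause then has a proof of polynomial length. This fails for the original system.
\end{abstract}

\section{Introduction}

An agent who cannot settle on one probability measure can use a set of them, and summarize the set by the highest probability that it allows for each event. This summary may lose information that matters once evidence arrives. Suppose that a ball is drawn from an urn whose balls are green, white, or black. Alice is told that there are as many green balls as white ones. Bob is told only that neither green nor white accounts for more than half of the balls. They have the same upper probabilities: $1/2$ for green, $1/2$ for white, and $1$ for every other nonempty event. They now learn that the ball is not black. The upper probability of green becomes $1/2$ for Alice and $1$ for Bob. A logic that is to tell them apart must take conditional upper probability as primitive.

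\citet{FHM90} (henceforth FHM) axiomatized Boolean combinations of linear inequalities between probabilities. \citet{HP02} (henceforth HP) did the same for upper probabilities, and proved that satisfiability is NP-complete. Their system $\AXup$ is built on an infinite family of schemes, called \ax{L4}, which transcribes the covering condition of \citet{AL85}. In their conclusion, HP propose adding terms $l(\phi\mid\psi)$ for conditional upper probability, and leave open both the axiomatization and the complexity of the extended logic.

We prove the following results. Conditioning is always done measure by measure, discarding the measures that give the condition probability $0$.
\begin{itemize}
\item The extended logic has a sound and complete axiomatization in its own linear language, with arbitrary real coefficients (Theorem~\ref{t:main}). Beyond propositional and linear reasoning, it has finitely many schemes and one rule. The rule has a single premise, and lets us assume that a fresh proposition is an independent coin toss.
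\item For the language of HP, three instances of the family \ax{L4} and a rule for fair coins are complete. In this system, every valid clause has a proof of polynomial length, where tautologies and valid linear reasoning need no justification (Theorem~\ref{t:short}). Under the same convention, $\AXup$ needs proofs of length $2^r$ for some valid inequalities of length polynomial in $r$. Moreover, if modus ponens is the only rule, then no finite list of schemes suffices for either language (Theorem~\ref{t:lower}).
\item With integer coefficients, satisfiability in the extended logic is $\ER$-complete, even if a single proposition is the only nontrivial condition (Theorem~\ref{t:er}). It is NP-complete if all but a fixed number of conditional terms are compared only with constants (Theorem~\ref{t:np}). These fragments contain the whole logic of HP.
\end{itemize}

Earlier work treats related languages. \citet{SDO17} give infinitary, strongly complete systems for unary upper and lower probability operators. \citet{HP07} axiomatize unconditional upper expectation in a language with gambles, and \citet{FHM11} study imprecise probability in many-valued logic. Inference from given numerical bounds on conditional probabilities is covered by the theory of coherence \citep{Williams07,Walley91} and by logics of acceptable gambles \citep{GSS07}. Example~\ref{x:bounds} shows why such bounds do not suffice here. For a \emph{single} measure, conditional probability has been axiomatized by adding multiplication to the language \citep{FHM90,IIMM23} or by using an infinitary rule \citep{DMMP10,DDO23}, and reasoning about it is $\ER$-complete \citep{MII21,IIMM23}.

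The idea of trading an infinite family of axioms for a rule with a fresh proposition is not ours. \citet{Burgess10} used it for comparative probability, building on \citet{KPS59}, and \citet{IIMM23} showed that this logic has no finite axiomatization of the ordinary kind. Auxiliary randomizing devices are also familiar from decision theory \citep{AA63}. The difficulty in our setting is that upper probability is not additive, conditional upper probability is not a quotient, and the language cannot multiply. We use coins to recover both a multiplication and a set of measures from linear information.

Section~\ref{s:char} gives the characterization on which the axioms are based. Section~\ref{s:logic} defines the logic and the axiom systems. Section~\ref{s:compl} deals with completeness and the length of proofs, and Section~\ref{s:dec} with complexity. The longer proofs are in Appendix~\ref{a:proofs}. Appendix~\ref{a:dual} proves a standard duality lemma in the form that we need.

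\section{Characterizing Conditional Upper Probability Measures}\label{s:char}

Let $\Sigma$ be an algebra of subsets of a nonempty set $\Omega$. We write $AB$ for $A\cap B$, $\ov A$ for the complement, $A\triangle B$ for the symmetric difference, and $1_A$ for the indicator function. For a nonempty set $\cP$ of finitely additive probability measures on $\Sigma$, put
\[
\cP^*(A\mid B)=\sup\{\mu(AB)/\mu(B) : \mu\in\cP,\ \mu(B)>0\},
\qquad \cP^*(A)=\cP^*(A\mid\Omega).
\]
The supremum of the empty set is $0$.\footnote{When $\cP^*(B)>0$, this is the rule that underlies the regular extension of \citet{Walley91}. The logic can say that $\cP^*(B)=0$, so any other constant value in that case can be defined by cases.}

The completeness proof produces functions whose values need not be real. A \emph{scale} is a totally ordered vector space $V$ over $\Q$ with an element $1>0$ such that every element of $V$ lies between two integer multiples of $1$. We regard $\Q$ as a subspace of $V$, and put $I=\{x\in V:0\le x\le1\}$. The reals form a scale. In general, a scale can contain infinitesimals, and it comes with no multiplication.

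We begin with the unconditional case. Let $\up:\Sigma\to I$ be \emph{normalized}, that is, $\up(\emptyset)=0$ and $\up(\Omega)=1$. A \emph{cover inequality} has the form
\begin{equation}\label{e:cover}
k+n\,\up(A)\le\sum_{i=1}^m w_i\,\up(A_i),
\qquad\text{where}\qquad k+n1_A\le\sum_{i=1}^m w_i1_{A_i},
\end{equation}
and $k,n,w_1,\dots,w_m$ are nonnegative integers. \citet{AL85} proved that a normalized real-valued function is an upper probability iff it satisfies all cover inequalities. Here are three small ones.
\begin{description}
\item[S1.] $\up(A)\le\up(A_1)+\up(A_2)$ if $A\subseteq A_1\cup A_2$.
\item[S2.] $1+\up(A_1A_2)\le\up(A_1)+\up(A_2)$ if $A_1\cup A_2=\Omega$.
\item[S3.] $1+2\up(A_1A_2)\le\up(A_1)+\up(A_2)+\up(\ov{A_1\triangle A_2})$.
\end{description}
If $C$ is a fair coin toss independent of $H$, then $C\triangle H$ has probability $1/2$, whatever the probability of $H$. This is the principle of the one-time pad. Say that $C\in\Sigma$ is a \emph{pad} for a subalgebra $\Sigma_0$ if $\up(C\triangle H)\le1/2$ for all $H\in\Sigma_0$.

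\begin{proposition}\label{p:pad}
Suppose that $\up:\Sigma\to I$ is normalized and satisfies \ax{S1}--\ax{S3}, and that every finite subalgebra of $\Sigma$ has a pad. Then $\up$ satisfies all cover inequalities.
\end{proposition}

Now let $\up:\Sigma\times\Sigma\to I$. We write its values as $\up(A\mid B)$, and $\up(A)$ for $\up(A\mid\Omega)$. A set $C$ is \emph{precise} if $\up(C)+\up(\ov C)=1$. It is an \emph{$x$-coin for $B$} if it is precise and
\[
\up(C)=x,\qquad \up(C\mid B)\le x,\qquad \up(\ov C\mid B)\le 1-x .
\]
When $\up=\cP^*$, this says exactly that
\begin{equation}\label{e:coin}
\mu(C)=x\quad\text{and}\quad\mu(BC)=x\mu(B)\qquad\text{for all }\mu\in\cP .
\end{equation}
We say that $\up$ \emph{has coins} if, for each $x\in I$ and each finite subalgebra $\Sigma_0$, some $C\in\Sigma$ is an $x$-coin for all members of $\Sigma_0$. Consider the following properties.
\begin{description}
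\item[CUP1.] If $C$ is an $x$-coin for $B$, then $\up(A\mid B)\le x$ iff $\up(AB\cup C\ov B)\le x$.
\item[CUP2.] If $x>0$ and $C$ is an $x$-coin for $B$ and for $AB$, then $\up(A\mid BC)=\up(A\mid B)$.
\item[CUP3.] If $C$ is an $x$-coin for $AB$, then $\up(A\mid B)=\up(AC\mid B)+\up(A\ov C\mid B)$.
\end{description}
The first describes a bet on $A$ that is called off when $B$ fails, with the refund paid as a lottery ticket. It is a version of the generalized Bayes rule of \citet{Walley91}. The second says that observing a coin teaches nothing, and the third that additivity holds across a coin toss.

All three hold for $\cP^*$, by (\ref{e:coin}). For \ax{CUP1}, we have $\mu(AB\cup C\ov B)=x+\mu(AB)-x\mu(B)$. For \ax{CUP2}, intersecting with $C$ multiplies both $\mu(AB)$ and $\mu(B)$ by $x$. For \ax{CUP3}, the two summands are $x\cP^*(A\mid B)$ and $(1-x)\cP^*(A\mid B)$. Our main technical result is a converse.

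\begin{theorem}\label{t:rep}
Let $V$ be a scale and let $\up:\Sigma\times\Sigma\to I$. Suppose that $\up(\cdot)$ is normalized and satisfies \ax{S2} and \ax{S3}, that $\up(\cdot\mid B)$ satisfies \ax{S1} for every $B$, and that $\up$ satisfies \ax{CUP1}--\ax{CUP3} and has coins. Then there is a $\Q$-bilinear multiplication that makes $V$ an ordered integral domain with unit $1$, such that:
\begin{enumerate}
\item[(a)] $\up(BC)=x\cdot\up(B)$ whenever $C$ is an $x$-coin for $B$;
\item[(b)] on each finite subalgebra of $\Sigma$, we have $\up=\cP^*$ for a nonempty finite set $\cP$ of probability measures with values in the field of fractions of $V$.
\end{enumerate}
\end{theorem}

Once the multiplication is available, the measures come from linear programming duality. The next lemma is of the kind used in the theory of coherence \citep{Williams07,Walley91}, and we claim no novelty for it.

\begin{lemma}\label{l:dual}
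Let $K$ be an ordered field and $\Omega$ a nonempty finite set. For $1\le i\le s$, let $A_i,B_i\subseteq\Omega$ and let $x_i\in K$ with $0\le x_i\le1$, where $A_1=B_1=\Omega$ and $x_1=1$. Put $g_i(y)=y1_{B_i}-1_{A_iB_i}$. Suppose that
\begin{equation}\label{e:coh}
g_i(y)\ge\sum_j\lambda_jg_j(x_j)\ \text{ with }y,\lambda_1,\dots,\lambda_s\ge0\text{ in }K\quad\text{implies}\quad y\ge x_i .
\end{equation}
Then there is a nonempty set $\cP$ of at most $s$ probability measures with values in $K$ such that $\cP^*(A_i\mid B_i)=x_i$ for all $i$. Conversely, if $K=\R$ and $x_i=\cP^*(A_i\mid B_i)$ for an arbitrary nonempty set $\cP$, then (\ref{e:coh}) holds.
\end{lemma}

\section{The Logic}\label{s:logic}

Propositional formulas $\phi,\psi,\chi$ are built from $\true$ and a countably infinite set of primitive propositions using $\neg$ and $\wedge$. The other connectives, including exclusive or $\oplus$, are abbreviations. A \emph{primitive term} is an expression $l(\phi\mid\psi)$, and $l(\phi)$ abbreviates $l(\phi\mid\true)$. A primitive term is \emph{conditional} if $\psi$ is not the formula $\true$. Two primitive terms are \emph{equivalent} if their corresponding arguments are tautologically equivalent.

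A \emph{term} $t$ is a linear combination of primitive terms with real coefficients. A \emph{basic formula} has the form $t\ge\alpha$ with $\alpha$ real, and the language $\LC$ consists of the Boolean combinations of basic formulas. We use $\le$, $<$, and $=$ as abbreviations, and allow terms and constants on both sides. A \emph{clause} is a disjunction of basic formulas and negated basic formulas. The formulas without conditional terms make up the language $\LQ$ of HP. As in HP, the length $|f|$ counts each coefficient as one symbol.

A \emph{bound} is a basic formula with only one primitive term. Let $\LC_d$ consist of the formulas in which at most $d$ distinct conditional terms occur outside bounds. Thus $\LQ\subseteq\LC_0\subseteq\LC_1\subseteq\cdots$.

An \emph{upper probability structure} is a tuple $M=(\Omega,\Sigma,\cP,\pi)$, where $\Omega$, $\Sigma$, and $\cP$ are as in Section~\ref{s:char} and $\pi$ gives a truth assignment at each state. The set $[\![\phi]\!]$ of states satisfying $\phi$ is required to be in $\Sigma$. The value of $l(\phi\mid\psi)$ in $M$ is $\cP^*([\![\phi]\!]\mid[\![\psi]\!])$, and this determines the truth of every formula. A formula is \emph{valid} if it is true in all such structures.

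Let $\coin(\chi,\psi)$ abbreviate
\[
l(\chi)+l(\neg\chi)=1\ \wedge\ l(\chi\mid\psi)\le l(\chi)\ \wedge\ l(\neg\chi\mid\psi)\le l(\neg\chi).
\]
The system $\AXc$ has three parts.

\medskip\noindent\emph{Propositional and linear reasoning, as in FHM and HP}
\begin{description}
\item[Taut.] All instances of propositional tautologies.
\item[MP.] From $f$ and $f\Rightarrow g$ infer $g$.
\item[Ineq.] All results of substituting primitive terms for the variables in a Boolean combination of linear inequalities that holds for all real values of the variables.
\end{description}
\noindent\emph{Reasoning about upper probabilities}
\begin{description}
\item[L1.] $l(\false)=0$.
\item[L2.] $l(\true)=1$.
\item[L3.] $0\le l(\phi\mid\psi)\le1$.
\item[L4a.] $l(\phi\mid\psi)\le l(\phi_1\mid\psi)+l(\phi_2\mid\psi)$ if $\phi\Rightarrow\phi_1\vee\phi_2$ is a tautology.
\item[L4b.] $1+l(\phi_1\wedge\phi_2)\le l(\phi_1)+l(\phi_2)$ if $\phi_1\vee\phi_2$ is a tautology.
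\item[L4c.] $1+2l(\phi_1\wedge\phi_2)\le l(\phi_1)+l(\phi_2)+l(\phi_1\Leftrightarrow\phi_2)$.
\item[L5.] $l(\phi\mid\psi)=l(\phi'\mid\psi')$ if the two terms are equivalent.
\end{description}
\noindent\emph{Reasoning about coins}
\begin{description}
\item[C1.] $\coin(\chi,\psi)\Rightarrow\bigl(l(\phi\mid\psi)\le l(\chi)\ \Leftrightarrow\ l((\phi\wedge\psi)\vee(\chi\wedge\neg\psi))\le l(\chi)\bigr)$.
\item[C2.] $\coin(\chi,\psi)\wedge\coin(\chi,\phi\wedge\psi)\wedge l(\chi)>0\ \Rightarrow\ l(\phi\mid\psi\wedge\chi)=l(\phi\mid\psi)$.
\item[C3.] $\coin(\chi,\phi\wedge\psi)\ \Rightarrow\ l(\phi\mid\psi)=l(\phi\wedge\chi\mid\psi)+l(\phi\wedge\neg\chi\mid\psi)$.
\item[C4.] $\coin(\chi,\psi)\wedge l(\chi)=\theta\ \Rightarrow\ l(\psi\wedge\chi)=\theta\,l(\psi)$, for real $\theta$.
\item[Coin.] From $\bigl(l(c)=t\wedge\bigwedge_{i=1}^m\coin(c,\psi_i)\bigr)\Rightarrow f$ infer $(0\le t\le1)\Rightarrow f$, provided that the primitive proposition $c$ does not occur in $t,f,\psi_1,\dots,\psi_m$.
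\end{description}

For the language $\LQ$, let $\AXt$ consist of the first two parts, restricted to $\LQ$, and the following rule.
\begin{description}
\item[Pad.] From $\bigl(\bigwedge_{i=1}^m l(c\oplus\psi_i)\le1/2\bigr)\Rightarrow f$ infer $f$, provided that the primitive proposition $c$ does not occur in $f,\psi_1,\dots,\psi_m$.
\end{description}
The system $\AXup$ of HP has \ax{MP} as its only rule, and has only the lower bound in \ax{L3}. In place of \ax{L4a}--\ax{L4c}, it has the following scheme for all natural numbers $m,n,k$.
\begin{description}
\item[L4.] $l(\phi_1)+\cdots+l(\phi_m)-n\,l(\phi)\ge k$, if every truth assignment satisfies at least $k$ entries of the list $\phi_1,\dots,\phi_m$, and every truth assignment satisfying $\phi$ satisfies at least $n+k$ entries.
\end{description}
In $\LQ$, the axioms \ax{L4a}--\ax{L4c} are cases of \ax{L4} with $(m,n,k)$ equal to $(2,1,0)$, $(2,1,1)$, and $(3,2,1)$.

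\section{Soundness and Completeness}\label{s:compl}

HP prove completeness by showing that finitely many linear inequalities describe the upper probabilities on a finite algebra. One might try to imitate this by turning each numerical instance of (\ref{e:coh}) into an axiom. These axioms are implications between bounds, and they are not enough.

\begin{example}\label{x:bounds}
The formula
\[
l(q)+l(p\mid q)\le1\ \Rightarrow\ l(p\wedge q)\le1/4
\]
is valid, since $\cP^*(AB)\le\cP^*(A\mid B)\cP^*(B)$. It cannot be derived by \ax{MP} from \ax{Taut}, \ax{Ineq}, \ax{L5}, and all valid formulas of $\LC_0$. Indeed, the bounds in a derivation compare primitive terms with only finitely many thresholds. Choose $0<\eta<1/4$ such that none of these lies in $(1/2,1/2+2\eta]$. Take a single measure that gives $q$ probability $1/2-\eta$ and gives $p$ probability $1/2+2\eta$ conditional on $q$. It gives $p\wedge q$ probability greater than $1/4$. Assign each primitive term its value under this measure, but lower $l(p\mid q)$ and its equivalents to $1/2+\eta$. All axioms used in the derivation remain true, and the displayed formula is false.
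\end{example}

We use instead a maximal consistent set that contains witnesses for \ax{Coin}. As HP point out, a maximal consistent set may have no model, because it can force a term to be infinitesimal. Theorem~\ref{t:rep} nevertheless gives each of its formulas a model over an ordered field. We then return to the reals by quantifier elimination \citep{Tarski51}, in this form: \emph{if $F$ is an ordered subfield of both $\R$ and an ordered field $K$, then a Boolean combination of polynomial inequalities over $F$ that has a solution in $K$ has one in $\R$.} (Pass to the real closure of $K$ and eliminate the existential quantifiers.)

The inequalities that we need are the following. Given $f$, let $l(\phi_i\mid\psi_i)$, for $1\le i\le s$, list $l(\true)$ followed by the other primitive terms of $f$. Let $\ov f$ result from replacing the $i$th term by a variable $x_i$. Fix a finite set of states $\omega$ with truth assignments, and a finite nonempty set of indices $j$ for measures. Introduce variables $z_{j\omega}$, and put
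\[
a_{ij}=\sum_{\omega\models\phi_i\wedge\psi_i}z_{j\omega},\qquad b_{ij}=\sum_{\omega\models\psi_i}z_{j\omega}.
\]
Let $\hat f$ be the conjunction of $\ov f$, the conditions $z_{j\omega}\ge0$ and $\sum_\omega z_{j\omega}=1$, and, for each $i$,
\begin{equation}\label{e:max}
x_i\ge0\ \wedge\ \bigwedge_j a_{ij}\le x_ib_{ij}\ \wedge\ \Bigl(x_i=0\vee\bigvee_j(b_{ij}>0\wedge a_{ij}=x_ib_{ij})\Bigr).
\end{equation}
Condition (\ref{e:max}) says that $x_i$ is the value of the $i$th term. So the real solutions of $\hat f$ describe the models of $f$ with the given states and number of measures.

\begin{theorem}\label{t:main}
A formula of $\LC$ is provable in $\AXc$ iff it is valid in upper probability structures.
\end{theorem}

\begin{proof}
\emph{Soundness.} The axioms of the first two parts are easily seen to be valid, and \ax{C1}--\ax{C3} were checked in Section~\ref{s:char}. Axiom \ax{C4} follows from (\ref{e:coin}). Suppose that the premise of \ax{Coin} is valid and that $t$ has value $x\in[0,1]$ in $M$. Form a structure $M'$ on $\Omega\times\{0,1\}$, replacing each $\mu\in\cP$ by the measure
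\[
\mu'\bigl((A_0\times\{0\})\cup(A_1\times\{1\})\bigr)=(1-x)\mu(A_0)+x\mu(A_1)\qquad(A_0,A_1\in\Sigma).
\]
Let $c$ be true exactly on $\Omega\times\{1\}$, and interpret the other propositions through the first coordinate. Terms without $c$ keep their values, and the antecedent of the premise holds in $M'$ by (\ref{e:coin}). Hence $f$ holds in $M'$, and so in $M$.

\emph{Completeness.} Call $g$ consistent if $\neg g$ is not provable. Let $f$ be consistent; we find a model of $f$. Let $F\subseteq\R$ be the field generated by the numbers in $f$. There are countably many terms and formulas with coefficients in $F$.

Let $g$ be consistent, let $t$ be a term, and let $\Psi$ be a finite nonempty set of propositional formulas. Choose $c$ not occurring in any of them, and let $h$ be $l(c)=t\wedge\bigwedge_{\psi\in\Psi}\coin(c,\psi)$. Then
\[
g\wedge\bigl((0\le t\le1)\Rightarrow h\bigr)
\]
is consistent. Otherwise both $h\Rightarrow\neg g$ and $\neg(0\le t\le1)\Rightarrow\neg g$ would be provable. Applying \ax{Coin} to the first and combining the result with the second would prove $\neg g$.

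Starting from $f$, we can therefore build a sequence of ever stronger consistent formulas over $F$ that decides every formula over $F$ and includes such a conjunct for every pair $(t,\Psi)$ with $t$ over $F$. Let $\Gamma$ be the set of formulas over $F$ that are provably implied by a member of the sequence. It contains $f$ and all axioms over $F$, is closed under \ax{MP}, and contains exactly one of $g$ and $\neg g$ for each $g$ over $F$.

Let $V$ be the set of terms over $F$, with $t$ and $t'$ identified when $(t=t')\in\Gamma$, and ordered by the relation $(t\le t')\in\Gamma$. By \ax{Ineq}, it is a totally ordered vector space over $F$. Let $1$ be the class of $l(\true)$. By \ax{L2} and \ax{L3}, $V$ is a scale, and $(t\ge\alpha)\in\Gamma$ iff the class of $t$ is at least $\alpha1$. In particular, the classes of the primitive terms satisfy $\ov f$ in $V$.

Let $\Omega$ be the set of all truth assignments, and $\Sigma$ the algebra of the sets $[\![\phi]\!]$. Define $\up([\![\phi]\!]\mid[\![\psi]\!])$ to be the class of $l(\phi\mid\psi)$; this is well defined by \ax{L5}. The construction of $\Gamma$ ensures that $\up$ has coins. The remaining hypotheses of Theorem~\ref{t:rep} are given by \ax{L1}--\ax{L3}, \ax{L4a}--\ax{L4c}, and \ax{C1}--\ax{C3}. So $V$ is an ordered integral domain. Let $K$ be its field of fractions.

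We check that the multiplication agrees with scalar multiplication by $F$. Let $\theta\in F\cap[0,1]$ and $y\in I$. Choose $B$ with $\up(B)=y$, for instance a $y$-coin, and a $(\theta1)$-coin $C$ for $B$. By Theorem~\ref{t:rep}(a) and \ax{C4},
\[
(\theta1)\cdot y=\up(BC)=\theta y .
\]
By $\Q$-bilinearity, $(\theta1)\cdot y=\theta y$ for all $\theta\in F$ and $y\in V$. Thus $\theta\mapsto\theta1$ embeds $F$ in $K$ as an ordered field, and the classes of the primitive terms satisfy $\ov f$ in $K$.

Apply Theorem~\ref{t:rep}(b) to the subalgebra generated by the primitive propositions of $f$. With the atoms of this subalgebra as states, and a suitable finite number of measures, $\hat f$ has a solution in $K$. It therefore has a real solution, and $f$ has a model.
\end{proof}

The proof shows that \ax{C4} is not needed for formulas with rational coefficients.

For the language of HP we can also bound the length of proofs, that is, the sum of the lengths of their lines. In both $\AXt$ and $\AXup$, an instance of \ax{Taut} or \ax{Ineq} takes one line, and side conditions about tautologies are not themselves proved. Length thus measures only the reasoning about upper probability.

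\begin{theorem}\label{t:short}
A formula of $\LQ$ is provable in $\AXt$ iff it is valid. Every valid clause $f\in\LQ$ has a proof in $\AXt$ of length polynomial in $|f|$, in which all numbers not taken from $f$ are rationals with polynomially many bits.
\end{theorem}

Clauses include every statement that finitely many linear constraints imply another one. The next result shows that $\AXup$ lacks short proofs even for single inequalities, and that \ax{MP} alone cannot replace our rules.

\begin{theorem}\label{t:lower}
For each $r\ge1$ there is a valid basic formula $f_r\in\LQ$, of length polynomial in $r$ and with integer coefficients of $O(r)$ bits, such that:
\begin{enumerate}
\item[(a)] every proof of $f_r$ in $\AXup$ contains an instance of \ax{L4} with $m\ge2^r$, and so has length at least $2^r$;
\item[(b)] $f_r$ cannot be derived by \ax{MP} from \ax{Taut}, \ax{Ineq}, and the valid formulas of $\LC$ that contain at most $r$ primitive terms up to equivalence.
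\end{enumerate}
\end{theorem}

Substituting propositional formulas and numbers into a fixed scheme does not increase its number of primitive terms. By (b), no finite list of valid schemes of this kind, added to \ax{Taut}, \ax{Ineq}, and \ax{MP}, is complete for either language. Part (a) concerns \ax{L4} as HP state it, with repeated formulas written out. Allowing binary multiplicities in \ax{L4} would avoid (a), but not (b).

Finally, covers by two sets would not suffice in $\AXt$.

\begin{proposition}\label{p:three}
If \ax{L4c} is replaced in $\AXt$ by all instances of \ax{L4} with $m\le2$ or $n\le1$, the resulting system is incomplete.
\end{proposition}

\begin{proof}
We use rounding, as in the Chv\'atal--Gomory cuts of integer programming. Let $\lambda(\phi)$ be the probability of $\phi$ when the primitive propositions are independent and fair. Put $\gamma(x)=\lceil2x\rceil/2$, and give $l(\phi)$ the value $\gamma(\lambda(\phi))$. This makes \ax{L1}--\ax{L3} and \ax{L5} true.

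The function $\gamma$ is nondecreasing and subadditive, and $\gamma(k+x)=k+\gamma(x)$ for integers $k$. So all instances of \ax{L4} with $n\le1$ are true. An instance with $m\le2$ and $n\ge2$ either has $\phi$ unsatisfiable, and reduces to $n=0$, or has $m=n=2$ and $k=0$, and follows from monotonicity. The rule \ax{Pad} preserves truth, because $\lambda(c\oplus\psi)=1/2$ when $c$ does not occur in $\psi$. But \ax{L4c} for two distinct primitive propositions reads $2\le3/2$.
\end{proof}

\section{Decision Procedure}\label{s:dec}

In this section, coefficients are integers written in binary, and fractions are removed by clearing denominators. The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial inequalities has a real solution. It contains NP. We start with a small model theorem like that of HP.

\begin{proposition}\label{p:small}
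Let $f\in\LC$ have $s$ primitive terms, counting $l(\true)$. If $f$ is satisfiable, then it has a model with at most $s$ measures and at most $2s^2$ states, in which all sets are measurable.
\end{proposition}

\begin{proof}
Push the measures of a model forward to the truth assignments for the propositions of $f$. By the two directions of Lemma~\ref{l:dual}, some set of at most $s$ measures gives the terms the same values. For each of these measures, only the $2s$ probabilities of the formulas $\phi_i\wedge\psi_i$ and $\psi_i$ matter; they include the total mass. A system of $2s$ linear equations with a nonnegative solution has one with at most $2s$ nonzero entries. Replace each measure by such a solution, and discard the unused states.
\end{proof}

\begin{theorem}\label{t:er}
Satisfiability for $\LC$ with integer coefficients is $\ER$-complete. It is $\ER$-hard already for conjunctions of basic formulas in which every condition is $\true$ or one fixed primitive proposition $q$.
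\end{theorem}

\begin{proof}
For membership, use $\hat f$ with $s$ measures and $2s^2$ states, leaving the truth assignments unknown. For each state and each propositional subformula, introduce a variable for its truth value. Constrain it by $v^2=v$ for a primitive proposition, $v=1$ for $\true$, $v=1-v'$ for a negation, and $v=v'v''$ for a conjunction. Then $a_{ij}$ and $b_{ij}$ are polynomials. The system has polynomial size, and by Proposition~\ref{p:small} it is solvable iff $f$ is satisfiable.

For hardness we reduce from ETR-INV, as \citet{MII21} do for a single measure. This problem asks whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$. It is $\ER$-complete \citep[Theorem~7]{AAM18}. We may assume that there is at least one equation of the third form.

For each variable $x$, take a proposition $p_x$, represent $x$ by $2l(p_x)$, and require $l(p_x)\ge1/4$. The linear equations translate directly. Take two more propositions $p$ and $q$. For each equation $e$ of the form $xy=1$, take a proposition $u_e$, write $X$ for $l(p_x)$ and $Y$ for $l(p_y)$, and require
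\begin{gather*}
l(u_e)\ge1,\qquad l(u_e\wedge p\mid q)\le X,\qquad l(u_e\wedge\neg p\mid q)\le1-X,\\
l(u_e\wedge q\wedge p)\le\tfrac14,\qquad l(u_e\wedge q\wedge\neg p)\le Y-\tfrac14,\qquad l(u_e\wedge\neg q)\le1-Y .
\end{gather*}

Suppose that all the requirements hold in a structure. By Proposition~\ref{p:small}, we may take $\cP$ finite, so some $\mu\in\cP$ gives $u_e$ probability $1$. The three upper bounds in the second line sum to $1$, so $\mu$ attains all of them. In particular, $\mu$ gives $q$ probability $Y>0$. The first line now yields $1/4\le XY$ and $Y-1/4\le(1-X)Y$. Hence $XY=1/4$, that is, $xy=1$.

Conversely, given a solution, define a measure $\mu_e$ on truth assignments for each equation $e$ of the form $xy=1$. Under $\mu_e$, the proposition $u_e$ is surely true and every other $u_{e'}$ is surely false. The formulas $q\wedge p$, $q\wedge\neg p$, and $\neg q$ have probabilities $1/4$, $y/2-1/4$, and $1-y/2$. Independently, $p_z$ has probability $z/2$ for every variable $z$. The set of these measures meets all the requirements.
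\end{proof}

The NP upper bound of HP survives when most conditional terms occur only in bounds.

\begin{theorem}\label{t:np}
For each fixed $d\ge0$, satisfiability for $\LC_d$ with integer coefficients is NP-complete.
\end{theorem}

The hardness in Theorem~\ref{t:er} for one condition depends on having many measures, each with its own probability for $q$. If structures are restricted to one measure, that fragment is in NP: the proof of Theorem~\ref{t:np} applies with the probability of $q$ as the parameter.

\section{Conclusion}

The completeness theorem of HP extends to conditional upper probabilities without adding multiplication to the language and without an infinitary rule. Finitely many linear schemes suffice if a proof may introduce independent coins. In the unconditional logic, the same device reduces the covering axioms to three and gives polynomial-length proofs of valid clauses, relative to propositional and linear reasoning. Conditioning changes the complexity of satisfiability from NP-complete to $\ER$-complete.

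Some questions remain. Our proof of Theorem~\ref{t:main} gives no explicit bound on the length of proofs of conditional formulas. Theorem~\ref{t:lower} concerns systems whose only rule is \ax{MP}, and we have not examined other rules without fresh propositions. We have also not treated semantics that allow nontrivial conditioning on events of probability zero.

\appendix

\section{Proofs}\label{a:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{p:pad}]
Consider a cover inequality (\ref{e:cover}). Let $r\ge1$ be least such that $N=2^r>k+n+\sum_iw_i$. Let $\Sigma_0$ be generated by $A,A_1,\dots,A_m$. For $i=1,\dots,r$, choose a pad $C_i$ for $\Sigma_{i-1}$, and let $\Sigma_i$ be generated by $\Sigma_{i-1}$ and $C_i$. Put $z=\sum_i2^{r-i}1_{C_i}$, so that the pads are the binary digits of $z$, most significant first.

Let $B,H\in\Sigma_{i-1}$ and $D=C_i\triangle H$. Both $D$ and $\ov{B\triangle D}=C_i\triangle(H\triangle\ov B)$ have value at most $1/2$. By \ax{S3},
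\begin{equation}\label{e:half}
\up\bigl(B\cap(C_i\triangle H)\bigr)\le\up(B)/2 .
\end{equation}
Now let $B\in\Sigma_0$ and $0\le e\le r$, and let $h$ be a $\Sigma_0$-measurable function whose values are multiples of $2^e$ in $[0,N)$. Let $H_i$ be the set where the $i$th of the $r$ digits of $h$ is $0$. Then
\[
\{h\le z<h+2^e\}=\bigcap_{i\le r-e}(C_i\triangle H_i).
\]
Applying (\ref{e:half}) for $i=1,\dots,r-e$ gives
\begin{equation}\label{e:dyadic}
N\up\bigl(B\cap\{h\le z<h+2^e\}\bigr)\le2^e\up(B).
\end{equation}
For integers $0\le a\le b\le N$, the interval $[a,b)$ is a disjoint union of at most $2r$ dyadic intervals. So (\ref{e:dyadic}) and \ax{S1} give
\begin{equation}\label{e:interval}
N\up\bigl(B\cap\{a\le z<b\}\bigr)\le(b-a)\up(B).
\end{equation}

Expand each $w_i$ in binary, and list the resulting summands of $\sum_iw_i1_{A_i}$ as $2^{e_1}1_{B_1},\dots,2^{e_J}1_{B_J}$, with $e_1\ge\cdots\ge e_J$ and $J\le mr$. Put $h_j=\sum_{j'<j}2^{e_{j'}}1_{B_{j'}}$. Because of the ordering, the values of $h_j$ are multiples of $2^{e_j}$. The sets $B_j\cap\{h_j\le z<h_j+2^{e_j}\}$ have union $\{z<\sum_iw_i1_{A_i}\}$, which contains
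\[
X=\{z<k+n1_A\}.
\]
Hence $N\up(X)\le\sum_iw_i\up(A_i)$, by (\ref{e:dyadic}) and \ax{S1}.

Let $Y=\{z\ge k\}$. By (\ref{e:interval}), $N\up(Y)\le N-k$. We have $X\cup Y=\Omega$ and $XY=A\cap\{k\le z<k+n\}$. The set $A$ is the union of $XY$, $A\cap\{z<k\}$, and $A\cap\{z\ge k+n\}$. So \ax{S1} and (\ref{e:interval}) give $n\up(A)\le N\up(XY)$. Finally, by \ax{S2},
\[
N+n\up(A)\le N+N\up(XY)\le N\up(X)+N\up(Y)\le\sum_iw_i\up(A_i)+N-k. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:rep}]
A \emph{new} $x$-coin means an $x$-coin for all members of the finite algebra generated by the sets under discussion. By definition, the complement of an $x$-coin for $B$ is a $(1-x)$-coin for $B$, and a precise set $C$ is an $\up(C)$-coin for $\Omega$.

We use the following observation twice. Let $\tau$ map $I$ into a vector space over $\Q$, and suppose that
\begin{equation}\label{e:jensen}
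\tau\bigl((y+z)/2\bigr)=\tau(y/2)+\tau(z/2)\qquad(y,z\in I).
\end{equation}
Taking $z=y$ gives $\tau(y)=2\tau(y/2)$. Hence $\tau(y+z)=\tau(y)+\tau(z)$ when $y+z\le1$. It follows that $\tau$ has a unique $\Q$-linear extension to $V$, given for $v\ge0$ by $\tau(\pm v)=\pm n\tau(v/n)$, where $n\ge v$ is any positive integer.

\medskip\noindent\emph{Step 1: an ordered vector space.}
If $C$ is a $1/2$-coin for $H$, then \ax{CUP1} with $A=\ov C$ and $B=H$ gives $\up(C\triangle H)\le1/2$. So pads exist, and by Proposition~\ref{p:pad}, $\up(\cdot)$ satisfies all cover inequalities.

Let $W$ be the $\Q$-space of functions $h+v$ from $\Omega$ to $V$, where $h$ is a rational linear combination of indicators of sets in $\Sigma$, and $v\in V$ is constant. Let $W_+$ be the convex cone of those $w\in W$ for which
\[
w\ge\sum_ia_i\bigl(\up(A_i)-1_{A_i}\bigr)\quad\text{pointwise}
\]
for some finite, possibly empty, family of sets $A_i$ and rationals $a_i\ge0$. Let $G=W/(W_+\cap-W_+)$, with the partial order $\preceq$ induced by $W_+$. Write $[A]$ for the class of $1_A$, and $v$ for the class of a constant $v$. We claim that
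\begin{equation}\label{e:E1}
[A]\preceq v\quad\text{iff}\quad\up(A)\le v .
\end{equation}
The implication from right to left is immediate. For the other, suppose that $v-1_A\ge\sum_ia_i(\up(A_i)-1_{A_i})$. Let $a_0\in\Q$ be the maximum of $1_A-\sum_ia_i1_{A_i}$. Evaluating at a point where it is attained gives $v\ge a_0+\sum_ia_i\up(A_i)$. Also $1_A\le a_0+\sum_ia_i1_{A_i}$. After clearing denominators, and treating a positive $a_0$ as a weight on $\Omega$, this is a cover as in (\ref{e:cover}). Thus $\up(A)\le a_0+\sum_ia_i\up(A_i)\le v$.

Taking $A=\emptyset$ in (\ref{e:E1}) shows that $V$ is an ordered subspace of $G$. The map $A\mapsto[A]$ is nonnegative and finitely additive, with $[\Omega]=1$. Since $\up(A)+\up(\ov A)\ge1$ by \ax{S1}, applying (\ref{e:E1}) to $A$ and $\ov A$ shows that, for $x\in V$,
\begin{equation}\label{e:precise}
[A]=x\quad\text{iff}\quad A\text{ is precise and }\up(A)=x .
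\end{equation}

\medskip\noindent\emph{Step 2: intersecting with a coin.}
Let $C$ be an $x$-coin for $B$. Since $x=[C]=[CB]+[C\ov B]$, \ax{CUP1} and (\ref{e:E1}) show that $\up(A\mid B)\le x$ iff $[AB]\preceq[CB]$. If $C'$ is another $x$-coin for $B$, taking $A=C'$ gives $[C'B]\preceq[CB]$, and by symmetry the two are equal. We may therefore define $T_x(B)=[CB]$, independently of $C$. For all $x\in I$,
\begin{equation}\label{e:E2}
\up(A\mid B)\le x\quad\text{iff}\quad[AB]\preceq T_x(B).
\end{equation}
Using a common coin shows that $T_x$ is finitely additive. It is nonnegative, $T_x(\Omega)=x$, and $T_x(B)+T_{1-x}(B)=[B]$. In particular,
\[
T_0(B)=0,\qquad T_{1/2}(B)=[B]/2,\qquad T_1(B)=[B].
\]

Next, let $D$ be a $y$-coin for $B$, and let $C$ be a new $x$-coin. Then
\begin{equation}\label{e:swap}
T_x(BD)=[BCD]=T_y(BC).
\end{equation}
The first equality is the definition. If $x>0$, then \ax{CUP2} gives $\up(D\mid BC)=\up(D\mid B)$, and likewise for $\ov D$. So $D$ is a $y$-coin for $BC$, which gives the second equality. If $x=0$, then both $[BCD]$ and $T_y(BC)$ lie between $0$ and $[BC]=0$.

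\medskip\noindent\emph{Step 3: the multiplication.}
For $x,y\in I$, choose a precise set $D$ with $\up(D)=y$, and put $xy=T_x(D)\in G$. If $D'$ is another such set and $C$ is a new $x$-coin, then (\ref{e:swap}) with $B=\Omega$ gives $T_x(D)=T_y(C)=T_x(D')$. So $xy$ is well defined, and $xy=yx=[CD]$. By \ax{CUP3}, $\up(CD)+\up(\ov CD)=y$. By \ax{S1},
\[
\up(\ov{CD})\le\up(\ov CD)+\up(\ov D)=1-\up(CD).
\]
Thus $CD$ is precise, and $xy\in I$ by (\ref{e:precise}).

Let $D$ and $D'$ now be precise with values $y$ and $z$, and let $E$ be a new $1/2$-coin. The disjoint sets $ED$ and $\ov ED'$ have classes $y/2$ and $z/2$. By (\ref{e:precise}), they and their union are precise. Since $T_x$ is additive, the map $y\mapsto xy$ satisfies (\ref{e:jensen}). Extending first in one argument and then in the other, we get a commutative $\Q$-bilinear multiplication on $V$. It has unit $1$, since $T_1(D)=[D]$.

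Let $x,y\in I$ be positive, let $D$ be precise with value $y$, and let $C$ be a new $x$-coin. By \ax{CUP2}, $\up(D\mid C)=y>0$. So (\ref{e:E2}) shows that $[CD]\not\preceq T_0(C)=0$, and hence $xy>0$. By scaling, every product of positive elements of $V$ is positive.

We can now prove (a). Let $C$ be an $x$-coin for $B$, and put $y=\up(B)$. If $x>0$, then $\up(B\mid C)=y$ by \ax{CUP2}, so $[BC]\preceq T_y(C)=xy$ by (\ref{e:E2}). If $x=0$, then $[BC]=0$. In either case, $\up(BC)\le xy$. Similarly, $\up(B\ov C)\le(1-x)y$. By \ax{CUP3}, the left sides of these inequalities sum to $y$, so both are equalities.

\medskip\noindent\emph{Step 4: associativity.}
Fix $x\in I$. Being finitely additive, $T_x$ extends linearly to rational combinations of indicators. Extend it to $W$ by $T_x(h+v)=T_x(h)+xv$. This is well defined, because the decomposition $h+v$ is unique up to a rational constant and $T_x(\Omega)=x$.

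If $h+v\ge0$ pointwise and $a=\min h$, then $h-a\ge0$ and $a+v\ge0$, so $T_x(h+v)\succeq0$. Also $T_x(\up(A)-1_A)=x\up(A)-T_x(A)\succeq0$, by (a) and (\ref{e:E1}). So $T_x$ is nonnegative on $W_+$, and induces an order-preserving linear operator on $G$. This operator satisfies $T_x[B]=T_x(B)$, and $T_xv=xv$ for $v\in V$.

Every element of $I$ is the class of a coin, so the classes $[B]$ span $G$. By (\ref{e:swap}), $T_xT_y=T_yT_x$. Applied to $z\in I$, this gives $x(yz)=y(xz)$. With commutativity, we obtain $(xy)z=z(xy)=x(zy)=x(yz)$ on $I$, and hence on $V$. So $V$ is an ordered integral domain.

\medskip\noindent\emph{Step 5: $G$ is a module over $V$.}
We claim that if $D$ is a $y$-coin for $B$ and $C$ is a new $x$-coin, then $CD$ is an $xy$-coin for $B$. By Step 3, $CD$ is precise with value $xy$. If $\up(B)=0$, then $[AB]=0$ for all $A$, so $\up(A\mid B)=0$ by (\ref{e:E2}), and the claim follows.

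Suppose that $\up(B)>0$. Put $z=\up(CD\mid B)$ and $z'=\up(\ov CD\mid B)$. By (\ref{e:E2}), (a), and (\ref{e:E1}), we have $[BCD]\preceq T_z[B]\preceq z\up(B)$. Using (a) twice more,
\[
xy\,\up(B)=\up(BCD)\le z\,\up(B).
\]
So $z\ge xy$. Likewise, $z'\ge(1-x)y$. By \ax{CUP3}, $z+z'=\up(D\mid B)\le y$, so both are equalities. By \ax{S1} for $\up(\cdot\mid B)$,
\[
\up(\ov{CD}\mid B)\le z'+\up(\ov D\mid B)\le1-xy .
\]
This proves the claim. It follows that $T_xT_y=T_{xy}$.

Now let $C$ be an $x$-coin for $B$, let $D$ be a $y$-coin for $B$, and let $E$ be a new $1/2$-coin. By the claim, the sets $EC$, $\ov ED$, $E\ov C$, and $\ov E\,\ov D$ are coins for $B$ with values $x/2$, $y/2$, $(1-x)/2$, and $(1-y)/2$. They partition $\Omega$. By (\ref{e:precise}) and \ax{S1} for $\up(\cdot\mid B)$, the set $EC\cup\ov ED$ is an $(x+y)/2$-coin for $B$. Intersecting it with $B$ gives
\[
T_{(x+y)/2}[B]=T_{x/2}[B]+T_{y/2}[B].
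\]
So $x\mapsto T_x$ satisfies (\ref{e:jensen}), and extends to a unital ring homomorphism from $V$ to the linear operators on $G$. We write $xg$ for $T_xg$. If $x\ge0$ and $g\succeq0$, then $xg\succeq0$.

\medskip\noindent\emph{Step 6: the measures.}
Let $K$ be the field of fractions of $V$, and let $\Sigma_0$ be a finite subalgebra. We apply Lemma~\ref{l:dual}, with the atoms of $\Sigma_0$ as points, to the list of all pairs $(A_i,B_i)$ from $\Sigma_0$ and the values $x_i=\up(A_i\mid B_i)$. It remains to check (\ref{e:coh}).

Suppose that $g_i(y)\ge\sum_j\lambda_jg_j(x_j)$, where $0\le y<x_i$ and all $\lambda_j\ge0$. Write $x_i-y=a/b$ with positive $a,b\in V$. Dividing both by an integer, we may assume that $b\le1$. Then $y\le x_i-a<x_i$. Since $g_i$ is nondecreasing in $y$, we may replace $y$ by $x_i-a$, and so assume that $y\in I$. Choose a positive $x\in I$ such that $x\lambda_j\in V$ for all $j$.

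Consider the map $h\mapsto\sum_Eh(E)[E]$ from $V$-valued functions on the atoms $E$ of $\Sigma_0$ to $G$. By Step 5, it is $V$-linear and preserves order. It sends $g_j(x_j)$ to $x_j[B_j]-[A_jB_j]$, which is nonnegative by (\ref{e:E2}). Applying it to $xg_i(y)\ge\sum_jx\lambda_jg_j(x_j)$ gives
\[
x[A_iB_i]\preceq yx[B_i].
\]
For a new $x$-coin $C$, this says that $[A_iB_iC]\preceq T_y(B_iC)$. By (\ref{e:E2}) and \ax{CUP2}, $x_i=\up(A_i\mid B_iC)\le y$, a contradiction. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:short}]
The product construction in the proof of Theorem~\ref{t:main}, with $x=1/2$, shows that \ax{Pad} preserves validity. So $\AXt$ is sound. Every valid formula is propositionally equivalent to a conjunction of valid clauses, so it suffices to prove the statement about clauses.

Let $f$ be a valid clause. List its primitive terms as $l(\phi_1),\dots,l(\phi_s)$, adding $\phi_1=\true$ if necessary. Let $A_i$ be the set of truth assignments to the propositions of $f$ that satisfy $\phi_i$. Call $x\in\R^s$ \emph{realizable} if $x_i=\cP^*(A_i)$ for all $i$, for some $\cP$.

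Suppose that $x_1=1$ and that $x$ is not realizable. Then, for some $i$, no probability measure satisfies both $\mu(A_i)\ge x_i$ and $\mu(A_j)\le x_j$ for all $j$. By Farkas' lemma, there are reals $w_1,\dots,w_s,n\ge0$ and $k$ with
\[
k+n1_{A_i}\le\sum_jw_j1_{A_j}\qquad\text{and}\qquad k+nx_i>\sum_jw_jx_j .
\]
A negative $k$ can be absorbed in $w_1$, so we may take $k\ge0$. The nonnegative vectors $(w,n,k)$ satisfying the first inequality form a pointed cone in $\R^{s+2}$, defined by constraints with coefficients $0$ and $\pm1$. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $(s+1)!$. One of these vectors also satisfies the second inequality.

Thus every $x$ with $x_1=1$ that satisfies all cover inequalities among the $A_j$ with integers at most $(s+1)!$ is realizable. Since $f$ is a clause, the set defined by $x_1=1$ and $\neg\ov f$ is convex. Since $f$ is valid, this set misses the intersection of these finitely many half-spaces. By Helly's theorem, it misses the intersection of at most $s+1$ of them. So $f$ follows by one instance of \ax{Ineq} from \ax{L2} and at most $s+1$ cover inequalities, whose integers have $O(s\log(s+1))$ bits.

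It remains to give a short proof of such an inequality $g$. We follow the proof of Proposition~\ref{p:pad}, where now $r=O(s\log(s+1))$ and $J\le sr$. Use fresh propositions $c_1,\dots,c_r$ for the pads. The inclusions and identities between sets in that proof hold for any choice of the $C_i$, so they become tautologies. The proof uses polynomially many instances of \ax{S1}--\ax{S3} and polynomially many pad inequalities, and otherwise only linear reasoning.

Each set that occurs has a formula of polynomial length. Indeed, the binary digits of a sum of $J$ numbers of $r$ bits have Boolean formulas of size polynomial in $J$ and $r$, since iterated addition has bounded fan-in circuits of logarithmic depth \citep[see][]{Vollmer99}. Substituting the $\phi_i$ for the inputs gives formulas for the digits of each $h_j$. The sets in (\ref{e:half}) and (\ref{e:dyadic}) are obtained from these by conjunctions of at most $r+1$ formulas and a bounded nesting of $\oplus$. The remaining sets are unions of polynomially many of these, or the intersection $XY$ of two such unions.

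Let $g_i$ be the conjunction of the pad inequalities $l(c_i\oplus\psi)\le1/2$ that are used. The formulas $\psi$ in it contain none of $c_i,\dots,c_r$. From \ax{L1}, \ax{L2}, polynomially many instances of \ax{L4a}--\ax{L4c} and \ax{L5}, and one instance of \ax{Ineq}, we obtain a polynomial-length proof of
\[
g_r\Rightarrow\bigl(g_{r-1}\Rightarrow\cdots(g_1\Rightarrow g)\cdots\bigr).
\]
Now $r$ applications of \ax{Pad} give $g$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:lower}]
As in the four-state example in Section~2 of HP, we raise one value of an upper probability slightly. We need a space on which small axioms cannot detect the change.

Take a set $J$ of $8(r+1)$ items with signed weights $w_j$. For each $e=0,\dots,r$, four items have weight $2^e$ and four have weight $-2^e$. Let $\Omega$ consist of the subsets of $J$ with at most six items and total weight $0$, including the empty set. Put $E_j=\{S\in\Omega:j\in S\}$, and let $L\subseteq\R^\Omega$ be the span of the constant $1$ and the functions $1_{E_j}$. We first establish three facts.
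\begin{enumerate}
\item[(i)] Up to a scalar, the only linear relation among $1$ and the $1_{E_j}$ is $\sum_jw_j1_{E_j}=0$.
\item[(ii)] The only sets with indicators in $L$ are $\emptyset$, $\Omega$, the $E_j$, and the $\ov{E_j}$.
\item[(iii)] There is no proper inclusion among the sets $E_j$ and $\ov{E_j}$, for $j\in J$.
\end{enumerate}
Write $g\in L$ as $g(S)=g(\emptyset)+\sum_{j\in S}\lambda_j$. Suppose that $g$ vanishes on the members of $\Omega$ with at most three items. The pairs show that $\lambda_j=\pm\beta_e$ when $w_j=\pm2^e$, for some numbers $\beta_e$. The triples with weights $2^e,2^e,-2^{e+1}$ show that $\beta_{e+1}=2\beta_e$. So $\lambda$ is a multiple of $w$, and $g=0$. This proves (i), and shows that a member of $L$ is determined by its values on sets of at most three items.

For (ii), let $g$ take values in $\{0,1\}$. Passing to $1-g$ if necessary, assume that $g(\emptyset)=0$. Then $g$ is additive on disjoint unions. Suppose first that $g$ is $1$ on a pair with weights $\pm2^e$. The values of $g$ on such pairs form a $4\times4$ matrix $(\lambda_j+\lambda_{j'})$ of zeros and ones. It is constant along rows or along columns, since otherwise two entries would differ by at least $2$. So there is an item $j$ such that $g$ is $1$ on all four pairs containing $j$.

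A set $S\in\Omega$ with $|S|\le3$ and $j\notin S$ is disjoint from one of these pairs, so $g(S)=0$. In particular, $\lambda_{j'}=\lambda_j-1$ for the other items $j'$ of weight $w_j$. If $|S|\le3$ and $j\in S$, then exchanging $j$ for such a $j'\notin S$ shows that $g(S)=1$. Hence $g=1_{E_j}$.

Suppose instead that $g$ vanishes on all pairs. Then $\lambda_j$ depends only on $w_j$. Each triple $S\in\Omega$ has a disjoint copy with the same weights, so $2g(S)\le1$ and $g(S)=0$. Hence $g=0$, which proves (ii). For (iii), let $j\ne j'$. Unions of at most two disjoint pairs give members of $\Omega$ that contain both items, only $j$, only $j'$, and neither.

\medskip\noindent\emph{The formula.}
Fix an item $j_0$ of weight $-1$, and put $A=E_{j_0}$ and $J'=J\setminus\{j_0\}$. For $j\in J'$, let $A_j=E_j$ if $w_j>0$, and $A_j=\ov{E_j}$ otherwise. Let $k$ be the sum of $|w_j|$ over the items of $J'$ with negative weight. By (i), the functions $1$ and $1_{A_j}$, for $j\in J'$, form a basis of $L$, and
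\begin{equation}\label{e:rel}
\sum_{j\in J'}|w_j|1_{A_j}=k+1_A .
\end{equation}
Enumerate $\Omega$ as $S_1,\dots,S_N$, where $N=O(r^6)$. Let $\pi$ make only $p_i$ true at $S_i$. Let $\delta_i$ be $p_i\wedge\bigwedge_{i'<i}\neg p_{i'}$ for $i<N$, and let $\delta_N$ be $\bigwedge_{i'<N}\neg p_{i'}$. Every truth assignment satisfies exactly one $\delta_i$. For $X\subseteq\Omega$, put $\phi_X=\bigvee_{S_i\in X}\delta_i$, so that $[\![\phi_X]\!]=X$ under $\pi$. Let $f_r$ be
\[
\sum_{j\in J'}|w_j|\,l(\phi_{A_j})-l(\phi_A)\ge k .
\]
By (\ref{e:rel}), this is a cover inequality in every structure. So it is valid, and it has the stated size.

\medskip\noindent\emph{A valuation that falsifies it.}
For $\emptyset\ne Z\subsetneq Y\subsetneq\Omega$, there is at most one real $x$ with $x1_Y-1_Z\in L$. Two such values would put $1_Y$ and $1_Z$ in $L$, contrary to (ii) and (iii). We can therefore choose a strictly positive probability measure $\mu_0$ such that
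\begin{equation}\label{e:generic}
\mu_0(Z\mid Y)1_Y-1_Z\notin L\qquad\text{whenever }\emptyset\ne Z\subsetneq Y\subsetneq\Omega,
\end{equation}
since this only requires avoiding finitely many hyperplanes through the origin.

Let $\cP$ consist of the probability measures that have the same expectations as $\mu_0$ on $L$. If $g=\mu_0(X\mid Y)1_Y-1_{XY}$ is not in $L$, then some vector $\nu$ orthogonal to $L$ has $\nu\cdot g<0$. Adding a small positive multiple of $\nu$ to $\mu_0$ gives a member of $\cP$, and shows that
\begin{equation}\label{e:slack}
\cP^*(X\mid Y)>\mu_0(X\mid Y).
\end{equation}
For $\epsilon>0$, let $\up$ agree with $\cP^*$ on all pairs of sets, except that $\up(A\mid\Omega)=\cP^*(A)+\epsilon=\mu_0(A)+\epsilon$. Through $\pi$, it assigns a real number to every primitive term. This valuation satisfies \ax{Taut}, \ax{Ineq}, and \ax{L5}, and also \ax{L1}--\ax{L3} if $\epsilon$ is small. By (\ref{e:rel}), it falsifies $f_r$. Since \ax{MP} preserves truth, it remains to show that, for small $\epsilon$, it satisfies the other axioms allowed in each part.

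\medskip\noindent\emph{Part (a).}
An instance of \ax{L4} with $m<2^r$ gives a cover $k'+n1_B\le\sum_{i=1}^m1_{B_i}$, whose inequality holds for $\cP^*$. It can fail for $\up$ only if $B=A$ and $A$ occurs fewer than $n$ times among the $B_i$. There are finitely many such covers, since $n+k'\le m$. So it suffices to show that none of their inequalities is an equality for $\cP^*$. Equality would give
\[
k'+n\mu_0(A)=\sum_i\cP^*(B_i)\ge\sum_i\mu_0(B_i)\ge k'+n\mu_0(A).
\]
Since $\mu_0$ is strictly positive, we would have $\sum_i1_{B_i}-n1_A-k'=0$. By (\ref{e:slack}), each $1_{B_i}$ would be in $L$. By (ii), we would then have a relation among $1$ and the $1_{E_j}$, in which $1_{E_{j_0}}$ has coefficient at most $-1$. By (i), for an item $j$ of weight $2^r$, the coefficient of $1_{E_j}$ would be at least $2^r$. This contradicts $m<2^r$.

\medskip\noindent\emph{Part (b).}
For $j\in J'$, choose a vector $\nu_j$ that is orthogonal to $1$ and to $1_{A_i}$ for all $i\in J'\setminus\{j\}$, and has $\nu_j\cdot1_{A_j}=1/|w_j|$. For small $\epsilon$, the vector $\mu_j=\mu_0+\epsilon\nu_j$ is a strictly positive probability measure, and $\mu_j(A)=\mu_0(A)+\epsilon$. Put $\cP_j=\cP\cup\{\mu_j\}$. We claim that, for small $\epsilon$, $\cP_j^*$ agrees with $\up$ on every pair $(X,Y)$ other than $(A_j,\Omega)$.

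This is clear if $XY=\emptyset$ or $XY=Y$. It holds by continuity for the pairs that satisfy (\ref{e:slack}). By (\ref{e:generic}) and (ii), every remaining pair has $Y=\Omega$, with $X$ equal to $A$, to some $A_i$, or to the complement of one of these. For $X=A$, we have $\cP_j^*(A)=\up(A)$. For the others, apart from $A_j$, we have $\mu_j(X)\le\mu_0(X)=\up(X)$. This proves the claim.

Let $g$ be a valid formula with at most $r$ primitive terms up to equivalence. Since $|J'|>r$, there is a $j\in J'$ such that no term of $g$ denotes the pair $(A_j,\Omega)$. The formula $g$ is true in $(\Omega,2^\Omega,\cP_j,\pi)$, and hence under $\up$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:np}]
Hardness is inherited from $\LQ$, since $l(\phi)>0$ is satisfiable iff $\phi$ is. For membership, guess truth assignments for $2s^2$ states, and form $\hat f$ with $s$ measures. By Proposition~\ref{p:small}, $f$ is satisfiable iff $\hat f$ is solvable for some guess. The expressions $a_{ij}$ and $b_{ij}$ are linear in the $z_{j\omega}$, so the only products are the $x_ib_{ij}$ in (\ref{e:max}).

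If $\psi_i$ is $\true$, replace $b_{ij}$ by $1$. If the $i$th term is conditional and occurs only in bounds, delete (\ref{e:max}) for $i$ and eliminate $x_i$ as follows. Each bound on $x_i$ is trivial or equivalent to $x_i\ge\alpha$ or $x_i\le\alpha$ for a rational $\alpha$. The former is true if $\alpha\le0$, and otherwise becomes $\bigvee_j(b_{ij}>0\wedge a_{ij}\ge\alpha b_{ij})$. The latter is false if $\alpha<0$, and otherwise becomes $\bigwedge_ja_{ij}\le\alpha b_{ij}$.

At most $d$ variables $x_i$ for conditional terms remain. Regard them as parameters. The system is now linear in the other variables, with coefficients that are affine in the parameters. Guess the truth values of its inequalities, and check that they satisfy the Boolean combination. Replace each resulting strict inequality $h>0$ by $h\ge y_0$, where $y_0>0$ is one more parameter. After adding slack variables, we must decide whether
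\[
H(y)z=b(y),\qquad z\ge0,\qquad y_0>0
\]
is solvable, where $y$ has at most $d+1$ coordinates and the entries of $H$ and $b$ are affine in $y$.

If there is a solution for some $y$, then there is one for the same $y$ whose nonzero coordinates correspond to linearly independent columns of $H(y)$. Guess these columns, and equally many rows on which they form a nonsingular matrix. By Cramer's rule, the corresponding coordinates of $z$ are quotients $\Delta_i(y)/\Delta(y)$ of determinants. These determinants are polynomials of polynomial degree in a fixed number of variables, so interpolation computes them in polynomial time.

Substitute the quotients into all the constraints, set the other coordinates to $0$, multiply by $\Delta(y)^2$, and require $\Delta(y)\ne0$. The result is a polynomial system in at most $d+1$ variables, and any solution of it yields a model of $f$. For a fixed number of variables, solvability over $\R$ is decidable in time polynomial in the number of polynomials, their degree, and the bit length of their coefficients \citep{Renegar92}. So the problem is in NP.
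\end{proof}

\section{Proof of the Duality Lemma}\label{a:dual}

We use two standard facts \citep[see][]{Schrijver86}. A cone defined by finitely many homogeneous linear inequalities is finitely generated. A linear form that is nonnegative on such a cone is a nonnegative combination of the defining forms. Both follow from Fourier--Motzkin elimination, and so hold over every ordered field.

\begin{proof}[\bf Proof of Lemma~\ref{l:dual}]
Assume (\ref{e:coh}), and consider the cone
\[
\{\mu\in K^\Omega:\mu\ge0\text{ and }\mu\cdot g_j(x_j)\ge0\text{ for all }j\}.
\]
Normalize the nonzero members of a finite generating set. This gives a finite set $\mathcal Q$ of probability measures, which for the moment may be empty. Put $y_i=\mathcal Q^*(A_i\mid B_i)$, so that $0\le y_i\le x_i$. Every $\mu\in\mathcal Q$ satisfies $\mu\cdot g_i(y_i)\ge0$, including those with $\mu(B_i)=0$. The same is therefore true on the whole cone. So $g_i(y_i)\ge\sum_j\lambda_jg_j(x_j)$ for some $\lambda_j\ge0$, and (\ref{e:coh}) gives $y_i=x_i$. In particular, $y_1=1$, so $\mathcal Q$ is nonempty. For each $i$ with $x_i>0$, keep one measure at which the maximum is attained. These measures form the required set $\cP$.

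Conversely, let $x_j=\cP^*(A_j\mid B_j)$ for all $j$. Every $\mu\in\cP$ satisfies $\mu\cdot g_j(x_j)\ge0$. The hypothesis of (\ref{e:coh}) then gives $\mu(A_iB_i)\le y\mu(B_i)$ for all $\mu\in\cP$. Since $y\ge0$, it follows that $x_i\le y$.
\end{proof}

\end{document}
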